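# Learning advanced elementary formal systems with unboundedly many variable occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

An advanced elementary formal system (AEFS) is a logic program over strings with stratified negation. Lange, Grieser and Jantke proved that hereditary AEFSs are polynomial-time PAC learnable when four quantities are bounded: the number of rules, the number of variable occurrences in a head, the number of body atoms, and the arity.

We replace the bound on variable occurrences by a strictly weaker condition. A head may be built in a bounded number of steps, each of which writes an arbitrarily long word over three earlier patterns, or over the alphabet and one earlier pattern.

The resulting classes are polynomial-time PAC learnable with hypotheses from the same class, even in the agnostic model. The number of examples is logarithmic in their length, which is optimal. The classes are also learnable on-line in polynomial time, with a number of mistakes linear in the size of the target. Finally, these results hold with $q$ in place of three if and only if independent systems of word equations in $q$ unknowns have bounded size.

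**Keywords:** Elementary formal systems; Computational learning theory; Pattern languages; Word equations; VC dimension

## 1. Introduction and motivation

Elementary formal systems (EFSs) go back to Smullyan [19]. They are logic programs whose terms are patterns, that is, strings of letters and variables. Arikawa et al. [4] developed them into a framework for language learning. Lange, Grieser and Jantke [12] added a restricted form of negation and called the resulting programs advanced elementary formal systems (AEFSs).

A rule is hereditary if each pattern in its body is a subword of a pattern in its head. Miyano et al. [15] showed that hereditary EFSs are polynomial-time learnable in Valiant's PAC model [20] when four parameters are fixed. The main theorem of [12] extends this result to AEFSs. One of the parameters is the number of variable occurrences in a head. Both proofs enumerate the patterns that match some part of the sample, so this parameter enters the exponent of the running time.

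The restriction is severe when a rule repeats the same entry many times. Consider Fig. 1, where $\#$ is a letter and $\pi$ is any word over $\{x_1,x_2,\#\}$ that contains both variables. The predicate $p$ describes lists of records. Each record fills the form $\pi$ with two entries that do not contain $\#$.

> 1. $p(\pi)\leftarrow f(x_1),f(x_2)$.
> 2. $p(x_1\#x_2)\leftarrow p(x_1),p(x_2)$.
> 3. $f(x_1)\leftarrow \mathrm{not}\ g(x_1)$.
> 4. $g(\#)$.
> 5. $g(x_1x_2)\leftarrow g(x_1)$.
> 6. $g(x_1x_2)\leftarrow g(x_2)$.
>
> **Fig. 1.** An AEFS with an arbitrary record form $\pi$.

No choice of the parameters in [12] covers all of these systems. Nor can the bound on occurrences simply be deleted, since regular pattern languages are not properly PAC learnable in polynomial time unless RP = NP [15].

In the present paper, we measure a head by the number of instructions needed to build it. One instruction may write a word of any length over three patterns that are already available. Every head in Fig. 1 needs at most two instructions, whatever $\pi$ is. Our main result, Theorem 4, improves the theorem of [12] in three respects.

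- **Larger classes.** The number of variable occurrences is unbounded. Already one fact built by one instruction gives a language class that lies in none of the classes of that theorem.
- **Stronger learning models.** Learning remains efficient when the labels are arbitrary (agnostic learning). It also remains efficient when an adversary chooses the words to be classified (mistake-bounded learning).
- **Fewer examples.** For words of length at most $n$, and fixed accuracy and confidence, $\Theta(\log n)$ examples are necessary and sufficient. The arguments in [12,15] count the languages restricted to words of length at most $n$. Over two or more letters, this cannot give a bound below linear in $n$.

In our classes, exponentially many patterns may match a single example. We show that they nevertheless act on the subwords of the sample in only polynomially many ways. The reason is a deep theorem of Nowotka and Saarela [16], which bounds the size of independent systems of word equations in three unknowns. Our algorithm computes these actions exactly, including all failures to match. This allows it to handle recursion and negation.

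Some further work is related. Angluin [1] represented the one-variable patterns that match a sample by automata. Kearns and Pitt [11] learned patterns with a fixed number of distinct variables, assuming a product distribution on the substitutions. Sakamoto et al. [18] learned hereditary EFSs with unboundedly many rules, but boundedly many variable occurrences, from equivalence queries combined with additional queries. Mitchell et al. [14] studied the growth of the VC dimension of pattern classes. Golovnev et al. [9] proved a logarithmic bound on the VC dimension of substring concepts, and our lower bounds adapt their construction.

## 2. Advanced elementary formal systems

### 2.1. Preliminaries

Let $\Sigma$ be a fixed finite alphabet. In the separation and lower bound results (Theorems 2(2), 5 and 6), we assume that it contains two distinct letters $a$ and $b$. The set of non-empty words of length at most $n$ is written $\Sigma^{\le n}$. A *subword* is always non-empty and contiguous. Logarithms are to base 2.

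Let $Z_q=\{z_1,\dots,z_q\}$ be a set of unknowns. For a word $\rho$ over $Z_q\cup\Sigma$ and a tuple $\bar s=(s_1,\dots,s_q)$ of words, $\rho(\bar s)$ is the result of replacing each $z_l$ by $s_l$.

A system of equations $u_i=v_i$ $(1\le i\le d)$ with $u_i,v_i\in Z_q^*$ is *independent* if there are tuples $\bar s_1,\dots,\bar s_d$ of possibly empty words over some finite alphabet such that
$$u_i(\bar s_j)=v_i(\bar s_j)\iff i\ne j .$$
We call these tuples *witnesses*. Let $\mathrm{IS}(q)$ be the supremum of the sizes of such systems. It is non-decreasing in $q$.

**Theorem 1** (Nowotka and Saarela [16]; see also [17, Theorem 3]). $\mathrm{IS}(3)\le 18$.

We use only that $\mathrm{IS}(3)$ is finite. Hamai [10] recently showed that $\mathrm{IS}(3)\ge4$. The problem of bounding $\mathrm{IS}(q)$ goes back to Culik and Karhumäki [6]. To our knowledge, finiteness is open for every $q\ge4$.

### 2.2. Hereditary systems

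Let $X$ be an infinite set of variables. A *pattern* is a word in $(\Sigma\cup X)^+$. An *atom* $p(\pi_1,\dots,\pi_j)$ consists of a predicate symbol of arity $j$ and $j$ patterns, called its *arguments*. A *positive rule* has the form $A\leftarrow B_1,\dots,B_l$ with atoms $A,B_1,\dots,B_l$. It is a *fact* if $l=0$. A *negation rule* has the form $p(x_1,\dots,x_j)\leftarrow\mathrm{not}\ p'(x_1,\dots,x_j)$. A *ground instance* of a rule is obtained by applying a substitution $\sigma\colon X\to\Sigma^+$.

An EFS consists of a finite set of predicate symbols and a finite set of positive rules over them. Following [12], the AEFSs are generated from the EFSs by three operations:

1. joining two AEFSs with disjoint sets of predicate symbols;
2. adding a new predicate symbol together with a rule that defines it as the negation of an old one;
3. adding an EFS whose head predicate symbols are all new.

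The order of construction assigns levels to the predicate symbols. The body of a positive rule uses no level above that of its head, and the body of a negation rule uses a lower level. Thus an AEFS $S$ is a stratified program, and its semantics $\mathrm{Sem}(S)$ is the standard model. This model is computed level by level, by applying ground instances of the rules until the least fixed point is reached. A condition $\mathrm{not}\ B$ holds if $B$ was not obtained on its own level. The result does not depend on the choice of levels [3].

Changing the patterns in positive rules, or deleting positive rules, turns an AEFS into an AEFS with the same levels. For a unary predicate symbol $p$, let
$$L(S,p)=\{w\in\Sigma^+\mid p(w)\in \mathrm{Sem}(S)\}.$$
For a class $\mathcal M$ of AEFSs, $\mathcal L(\mathcal M)$ consists of all $L(S,p)$ with $S\in\mathcal M$. The size $|S|\geq 1$ is the number of symbols needed to write $S$.

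A rule is *hereditary* if each argument in its body is a subword of an argument in its head. An AEFS is hereditary if all its rules are.

**Definition 1** (Lange et al. [12]). Let $m,k,t,r\ge1$. The class $h\text{-AEFS}(m,k,t,r)$ consists of the hereditary AEFSs with at most $m$ rules, at most $k$ variable occurrences in each head, at most $t$ atoms in each body, and predicate symbols of arity at most $r$.

Let $F\subseteq\Sigma^+$ be closed under taking subwords. By $G_F(S)$ we denote the set of ground instances of rules of $S$ whose head arguments all lie in $F$. The next observation also underlies the proofs in [12,15].

**Lemma 1.** *Let $S$ be a hereditary AEFS. Then all arguments that occur in $G_F(S)$ lie in $F$. An atom with arguments in $F$ belongs to $\mathrm{Sem}(S)$ iff it belongs to the standard model of $G_F(S)$.*

**Proof.** Substitutions preserve the subword relation, which gives the first assertion. Hence every ground instance that can produce an atom over $F$ lies in $G_F(S)$ and tests only atoms over $F$. By induction on the levels, and on the stages of the fixed point iteration within a level, the two programs produce the same atoms over $F$. □

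### 2.3. Beyond a bounded number of variable occurrences

Let $q\ge3$. A *template* is a non-empty word over one of the two *template alphabets* $Z_q$ and $\Sigma\cup\{z_1\}$.

**Definition 2.** A *$q$-program* is a sequence of instructions
$$Y_i:=\rho_i(b_{i1},\dots,b_{iq})\qquad(i=1,2,\dots).$$
Each instruction has a specified template alphabet, $\rho_i$ is a template over it, and each operand $b_{il}$ belongs to $X\cup\{Y_1,\dots,Y_{i-1}\}$.

The *value* of a variable is that variable. The value of $Y_i$ is the pattern $\alpha_i=\rho_i(\beta_{i1},\dots,\beta_{iq})$, where $\beta_{il}$ is the value of $b_{il}$. The program *computes* an atom if each argument of the atom is a variable or one of the $\alpha_i$.

The length of a template is not restricted, and a template need not use all its operands.

**Definition 3.** The class $h_q\text{-AEFS}(m,k,t,r)$ is defined like $h\text{-AEFS}(m,k,t,r)$, with the bound on variable occurrences replaced by the following condition: each head is computed by a $q$-program with at most $k$ instructions.

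For $q=3$, one instruction computes any one-variable pattern, and also any letter-free pattern in three variables. Two instructions compute any word over two variables and one separator string. A concatenation of $j$ one-variable patterns, possibly in different variables, needs at most $2j-1$ instructions. All systems of Fig. 1 belong to $h_3\text{-AEFS}(6,2,2,1)$.

**Theorem 2.** *For all $m,k,t,r\ge1$:*

1. $h\text{-AEFS}(m,k,t,r)\subseteq h_3\text{-AEFS}(m,2k+r,t,r)$;
2. $\mathcal L(h_3\text{-AEFS}(1,1,1,1))\not\subseteq\mathcal L(h\text{-AEFS}(m,k,t,r))$.

**Proof.** An argument with $j\ge1$ variable occurrences is a concatenation of $j$ one-variable patterns. An argument without variables needs one instruction. This proves (1).

For (2), consider the languages $L_j=\{w^j\mid w\in\Sigma^+\}$, $j\ge1$. They are defined by the facts $p(x^j)$. Suppose that $L_j=L(S_j,p)$ with $S_j\in h\text{-AEFS}(m,k,t,r)$ for every $j$.

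Call a maximal variable-free part of a head argument a *block*. Each $S_j$ has at most $K=m(k+r)$ blocks. Call a block *long* if its length is at least $2(K+2)$, and put $u_i=ab^i$ for $1\le i\le K+1$. A long block that is a subword of a power of $u_i$ contains $ab^ia$. It is therefore not a subword of a power of any other $u_{i'}$. So for each $j$ there is an index $i(j)$ such that no long block of $S_j$ occurs in a power of $u_{i(j)}$.

Delete from $S_j$ the rules whose heads have a long block, and call the result $S'_j$. By Lemma 1, $L(S'_j,p)$ and $L_j$ contain the same powers of $u_{i(j)}$. The heads in $S'_j$ have bounded length, and by heredity so have the bodies. Up to renaming, there are thus only finitely many pairs $(S'_j,p)$.

Choose $j<j'$ with the same pair and the same index $i$. Since $u_i^j\in L_j$, we get $u_i^j\in L_{j'}$. But $u_i^j$ contains exactly $j$ letters $a$, and $j$ is not a multiple of $j'$. This is a contradiction. □

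## 3. Learning of AEFSs

### 3.1. Notions and notations

An *example* is a word labelled $+$ or $-$. Let $\Pr$ be a distribution on $\Sigma^{\le n}\times\{+,-\}$. The *error* of a language is the probability that it misclassifies an example drawn from $\Pr$. We assume $n\ge2$ and $0<\varepsilon,\delta<1$.

The class $\mathcal L(\mathcal M)$ is *polynomial-time agnostically PAC learnable* if there is an algorithm with the following properties. It runs in time polynomial in the length of its input and outputs a pair $(S,p)$ with $S\in\mathcal M$. For every $\Pr$, a number of independent examples polynomial in $n$, $1/\varepsilon$ and $1/\delta$ ensures that, with probability at least $1-\delta$, the error of $L(S,p)$ exceeds the least error in $\mathcal L(\mathcal M)$ by at most $\varepsilon$. The class is *polynomial-time PAC learnable* if this is required only when the labels are given by a language in $\mathcal L(\mathcal M)$.

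An *on-line learner* receives arbitrary words one at a time. It predicts whether the current word belongs to the target language and is then told the answer. It runs in polynomial time if each prediction takes time polynomial in the total length of the words received so far.

For a language class $\mathcal L$, let $\Delta_n(N)$ be the largest number of distinct sets $L\cap W$, $L\in\mathcal L$, over all $W\subseteq\Sigma^{\le n}$ with $|W|\le N$. The set $W$ is *shattered* if all its subsets arise in this way. The *VC dimension* $\mathrm{VC}_n$ is the largest size of a shattered subset of $\Sigma^{\le n}$. We use three standard facts.

- **(F1)** Suppose that the labels are given by a language in $\mathcal L$ and that $N\ge8/\varepsilon$. The probability that some language in $\mathcal L$ with error above $\varepsilon$ agrees with $N$ random examples is at most $2\Delta_n(2N)2^{-\varepsilon N/2}$ [5].
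- **(F2)** An algorithm that minimizes the number of misclassified examples over $\mathcal L$ achieves the agnostic guarantee with $O((\mathrm{VC}_n+\log(1/\delta))/\varepsilon^2)$ examples [2].
- **(F3)** Let $\mathrm{VC}_n\ge2$, and let $\varepsilon$ and $\delta$ be below a suitable absolute constant. Every PAC learner needs $\Omega((\mathrm{VC}_n+\log(1/\delta))/\varepsilon)$ examples [5,7]. Every agnostic learner needs $\Omega((\mathrm{VC}_n+\log(1/\delta))/\varepsilon^2)$ examples [2].

### 3.2. Probably approximately correct and on-line learning

The following result is known. Its restriction to EFSs is due to Miyano et al. [15].

**Theorem 3** (Lange et al. [12, Theorem 13]). *For all $m,k,t,r$, the class $\mathcal L(h\text{-AEFS}(m,k,t,r))$ is polynomial-time PAC learnable.*

We now state our main result. By Theorem 2, it concerns strictly more general classes. The implied constants and the degrees of the polynomials depend only on $m,k,t,r$ and $\Sigma$.

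**Theorem 4.** *Let $m,k,t,r\ge1$ and $\mathcal M=h_3\text{-AEFS}(m,k,t,r)$.*

1. *$\mathcal L(\mathcal M)$ is polynomial-time PAC learnable from $O\!\left(\frac1\varepsilon\log\frac{n}{\varepsilon\delta}\right)$ examples.*
2. *$\mathcal L(\mathcal M)$ is polynomial-time agnostically PAC learnable from $O\!\left(\frac1{\varepsilon^2}\log\frac n\delta\right)$ examples.*
3. *There is a polynomial-time on-line learner that makes $O(|S|)$ mistakes on every target $L(S,p)$ with $S\in\mathcal M$, regardless of the number and the lengths of the words presented.*

**Proof.** We give the proof for $\mathcal M=h_q\text{-AEFS}(m,k,t,r)$, where $q\ge3$ is any fixed number with $\mathrm{IS}(q)<\infty$. By Theorem 1, this includes $q=3$. The main step is the following assertion.

> $(*)$ There is a constant $c$ with the following property. Given a set $W$ of $N\ge1$ words from $\Sigma^{\le n}$, one can compute in polynomial time a list of at most $(Nn)^c$ pairs $(S,p)$ with $S\in\mathcal M$, together with the sets $L(S,p)\cap W$. Every set $L\cap W$ with $L\in\mathcal L(\mathcal M)$ occurs among them.

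Lemma 2 reduces $\mathcal M$ to finitely many schemes with holes for templates. Lemma 3 shows that templates act on the subwords of $W$ in only polynomially many ways. Lemma 4 shows that these actions determine the language on $W$, and Lemma 5 decides membership.

We first define schemes. They must ensure that a rule stays hereditary when its templates are exchanged.

A *program scheme* is like a $q$-program with at most $k$ instructions, except that each template is replaced by a non-empty sequence of at most $4tr+1$ *items*. An item is either a symbol of the template alphabet of the instruction or a *hole*. Each hole occurs only once in the program scheme.

The *outline* of a variable is that variable. The outline of $Y_i$ is obtained from its sequence of items by replacing each item $z_l$ with the outline of $b_{il}$. Thus an outline is a word of length at most $(4tr+1)^k$ over letters, variables and holes.

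A *rule scheme* consists of a program scheme and a positive rule whose arguments are words of this kind. Each head argument must be an outline, and each body argument must be a subword of a head argument. A *scheme* is obtained from a pair $(S,p)$ with $S\in\mathcal M$ by replacing each positive rule with a rule scheme that has the same predicate symbols in the same places. Different rule schemes use different holes.

A *filling* $\varphi$ assigns to each hole a template over the alphabet of its instruction. This turns each program scheme into a $q$-program, with values $\alpha_i$ and operand values $\beta_{il}$. Let $\hat\varphi$ be the morphism that fixes letters and variables and maps a hole $H$ of instruction $i$ to the pattern
$$\hat\varphi(H)=\varphi(H)(\beta_{i1},\dots,\beta_{iq}).$$
By induction on $i$, it maps the outline of $Y_i$ to $\alpha_i$. Applying $\hat\varphi$ to all arguments gives the *filled scheme*.

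**Lemma 2.** *Every filled scheme is a pair $(S,p)$ with $S\in\mathcal M$. Moreover, there is a finite set $\mathcal K$ of schemes such that every language $L(S,p)$ with $S\in\mathcal M$ is defined by a scheme from $\mathcal K$, filled with templates of total length at most $mk|S|$.*

**Proof.** The morphism $\hat\varphi$ is non-erasing and preserves the subword relation. So the filled rules are hereditary, and their heads are computed by the filled programs. The predicate symbols and the negation rules are unchanged. This proves the first assertion.

Now let $S\in\mathcal M$. Consider a positive rule of $S$ and a program that computes its head. If an instruction contributes to the head, then its value is a subword of a head argument, and its template has length at most $|S|$. In every other instruction we replace the template by $z_1$. This does not change the head.

The rule has at most $tr$ body arguments. For each of them, choose an occurrence in a head argument and mark its first and its last position.

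Trace each mark through the program as follows. A position of $\alpha_i$ is produced by exactly one position of $\rho_i$, which we select. If the selected symbol is $z_l$ and $b_{il}=Y_{i'}$, then the position being traced is a copy of a position of $\alpha_{i'}$, and we continue there. Otherwise we stop. Since $i'<i$, each mark selects at most one position in each template.

Keep the at most $2tr$ selected symbols of each template as items. Replace each maximal run of unselected symbols by a hole, and fill that hole with the run. Each instruction now has at most $4tr+1$ items.

By construction, every marked position of a head argument is the image of a letter or a variable of its outline, and does not lie in the image of a hole. Hence each chosen occurrence of a body argument is the image of a subword of that outline. We take this subword as the body argument of the rule scheme. The filled rule scheme is then the original rule. Over all rules, the templates in the holes have total length at most $mk|S|$.

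Finally, discard the predicate symbols other than $p$ that occur in no rule. At most $m(t+1)+1$ remain. Each rule scheme involves at most $qk+r$ variables and has bounded length. So, up to renaming, only finitely many schemes arise. □

Next, let $F\subseteq\Sigma^+$ be finite, non-empty and closed under taking subwords. Put $M=F\cup\{0\}$, and define $\eta\colon\Sigma^+\to M$ by $\eta(w)=w$ for $w\in F$ and $\eta(w)=0$ otherwise. The product of $u,v\in M$ is their concatenation if $u$, $v$ and $uv$ lie in $F$, and is $0$ otherwise. Since $F$ is closed under subwords,
$$\eta(uv)=\eta(u)\,\eta(v)\qquad(u,v\in\Sigma^+).$$
Thus $M$ is a semigroup, the usual Rees quotient of $\Sigma^+$.

The *table* of a template $\rho$ is the function $\rho^F\colon M^q\to M$ that evaluates $\rho$ as a product in $M$. Here $z_l$ stands for the $l$th argument, and a letter stands for its image under $\eta$. For all $w_1,\dots,w_q\in\Sigma^+$,
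$$\eta(\rho(w_1,\dots,w_q))=\rho^F(\eta(w_1),\dots,\eta(w_q)).\tag{1}$$

The next proof describes a table by a few of its entries, in the spirit of sample compression [8].

**Lemma 3.** *Let $A$ be one of the two template alphabets. The templates over $A$ have at most*
$$2^q\,(|F|^{q+1}+1)^{\mathrm{IS}(q)}$$
*distinct tables. Given $F$, one can compute in polynomial time all these tables, together with a representative template for each.*

**Proof.** For $\rho\in A^+$ and $B\subseteq F^q\times F$, put
$$P(\rho)=\{(\bar s,w)\in F^q\times F\mid\rho(\bar s)=w\},\qquad V(B)=\{\rho'\in A^+\mid B\subseteq P(\rho')\}.$$
For each $\rho$, choose an inclusion-minimal set $B(\rho)\subseteq P(\rho)$ with $V(B(\rho))=V(P(\rho))$.

We claim that $|B(\rho)|\le \mathrm{IS}(q)$. Write $B(\rho)=\{(\bar s_1,w_1),\dots,(\bar s_d,w_d)\}$. By minimality, for each $i$ there is a template
$$\rho_i\in V\big(B(\rho)\setminus\{(\bar s_i,w_i)\}\big)\setminus V(B(\rho)).$$
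So $\rho_i(\bar s_j)=w_j$ for $j\ne i$, while $\rho_i(\bar s_i)\ne w_i$. Since $\rho(\bar s_j)=w_j$ for all $j$, we obtain
$$\rho_i(\bar s_j)=\rho(\bar s_j)\iff i\ne j .$$

*Case 1: $A=Z_q$.* The equations $\rho_i=\rho$ form an independent system. Hence $d\le\mathrm{IS}(q)$.

*Case 2: $A=\Sigma\cup\{z_1\}$.* Take an injective morphism $\gamma\colon\Sigma^*\to\{z_2,z_3\}^*$ and extend it by $\gamma(z_1)=z_1$. Let $s_{j1}$ be the first component of $\bar s_j$. For every $\rho'\in A^+$, substituting $(\gamma(s_{j1}),z_2,z_3)$ into $\gamma(\rho')$ gives $\gamma(\rho'(\bar s_j))$. So these triples, read as words over a two-letter alphabet, witness that the equations $\gamma(\rho_i)=\gamma(\rho)$ are independent. Hence $d\le\mathrm{IS}(3)\le\mathrm{IS}(q)$.

This proves the claim. Next, $B(\rho)$ determines $P(\rho)$. Indeed, if $B(\rho)=B(\rho')$, then $\rho'\in V(P(\rho'))=V(P(\rho))$. This means $P(\rho)\subseteq P(\rho')$, and equality follows by symmetry. So there are at most $(|F|^{q+1}+1)^{\mathrm{IS}(q)}$ sets $P(\rho)$.

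The table $\rho^F$ is determined by $P(\rho)$ and the set of unknowns that occur in $\rho$. If an unknown that occurs receives the value $0$, the result is $0$. Otherwise, the zero arguments can be replaced by any element of $F$, and the result can be read off from $P(\rho)$. This gives the stated bound.

To compute the tables, start with the templates of length one and keep one for each table that arises. For every kept template $\rho$ and every symbol $y\in A$, compute $(\rho y)^F$, which is the pointwise product of $\rho^F$ and $y^F$. Keep $\rho y$ if this table is new. At termination, the set of tables found is closed under right multiplication by all $y^F$. It therefore contains every table.

Each table has $(|F|+1)^q$ entries. The number of kept templates, and the length of each, is at most the number of tables. Hence the procedure runs in polynomial time. □

**Lemma 4.** *Let $\varphi$ and $\psi$ be fillings of the same scheme, with filled schemes $(S,p)$ and $(S',p)$. If $\varphi(H)^F=\psi(H)^F$ for every hole $H$, then $L(S,p)\cap F=L(S',p)\cap F$.*

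**Proof.** Fix a rule scheme and a substitution $\sigma\colon X\to\Sigma^+$. Let $\alpha_i$ and $\alpha'_i$ be the values of $Y_i$ under the two fillings. We show by induction on $i$ that
$$\eta(\hat\varphi(H)\sigma)=\eta(\hat\psi(H)\sigma)\ \text{ for each hole $H$ of instruction $i$},\qquad \eta(\alpha_i\sigma)=\eta(\alpha'_i\sigma).$$
Each operand of instruction $i$ is a variable or an earlier $Y_{i'}$. After $\sigma$ is applied, its two values therefore have the same image under $\eta$. The first equation now follows from (1). The second follows by multiplying the images of the items of the instruction.

Every argument in the rule scheme is a word over letters, variables and holes. So, in the two ground instances given by $\sigma$, corresponding arguments have the same image under $\eta$.

Suppose that the head arguments of one instance lie in $F$. By Lemma 1, all its arguments lie in $F$. Each element of $F$ has only itself as a preimage under $\eta$, so the two instances are identical. The negation rules of $S$ and $S'$ are the same. Hence $G_F(S)=G_F(S')$, and Lemma 1 gives the assertion. □

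**Lemma 5.** *Given $S\in\mathcal M$, $p$ and $w$, one can decide whether $w\in L(S,p)$ in time polynomial in $|S|+|w|$.*

**Proof.** Let $F$ be the set of subwords of $w$. A rule has at most $qk+r$ distinct variables, and all of them occur in its head. In an instance that belongs to $G_F(S)$, each variable takes a value in $F$. So $G_F(S)$ has at most $m|w|^{2(qk+r)}$ rules and can be listed in polynomial time. Its standard model is computed level by level in polynomial time. By Lemma 1, this decides the question. □

*Proof of $(*)$.* Let $F$ be the set of subwords of the words in $W$. Then $|F|\le Nn^2$. Compute the representatives of Lemma 3, and fill every scheme in $\mathcal K$ with representatives in all possible ways. The number of schemes and the number of holes are bounded by constants. So the list has at most $(Nn)^c$ entries for a suitable $c$.

The representatives have polynomial length and each program has at most $k$ instructions. Hence the listed systems have polynomial size. By Lemmas 2 and 4, they belong to $\mathcal M$ and realize every set $L\cap W$ with $L\in\mathcal L(\mathcal M)$. These sets are computed by Lemma 5.

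*Proof of assertions 1 and 2.* The learning algorithm computes the list of $(*)$ for the words in the sample. It outputs an entry that misclassifies the fewest examples. This takes polynomial time and minimizes the number of misclassified examples over all of $\mathcal L(\mathcal M)$.

By $(*)$, we have $\Delta_n(N)\le(Nn)^c$. The failure probability in (F1) is thus at most $2(2Nn)^c2^{-\varepsilon N/2}$. This is at most $\delta$ for $N=\lceil\frac C\varepsilon\log\frac n{\varepsilon\delta}\rceil$, where $C$ is a sufficiently large constant. Assertion 1 follows.

If a set of $D\ge1$ words is shattered, then $2^D\le(Dn)^c$. Hence
$$\mathrm{VC}_n=O(\log n),\tag{2}$$
and assertion 2 follows from (F2).

*Proof of assertion 3.* We use the halving algorithm with initial weights (see [13]). It has infinitely many voters here, so we must show that the vote can be computed efficiently.

Give a template $\rho$ over the alphabet $A$ the weight $(2|A|)^{-|\rho|}$. These weights sum to 1 over $A^+$. A *voter* is a scheme from $\mathcal K$ together with a filling. Its weight is the product of the weights of the templates in its holes. The total weight of all voters is $|\mathcal K|$.

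In each round, the learner considers the voters whose languages agree with all previous answers, and it follows their weighted majority. Every mistake removes at least half of the remaining weight. By Lemma 2, the target $L(S,p)$ is defined by a voter of weight at least $\lambda^{-mk|S|}$, where $\lambda=2\max\{q,|\Sigma|+1\}$. This voter is never removed. So the number of mistakes is at most
$$\log|\mathcal K|+mk|S|\log\lambda=O(|S|).$$

To compute the vote, let $F$ be the set of subwords of all words received so far, including the current one. Let $\ell$ be the largest length of a word in $F$. For each template alphabet and each table, we compute the total weight of the templates with that table.

Since $\rho^F$ and $y$ determine $(\rho y)^F$, dynamic programming counts the templates of each length up to $\ell$ that have a given table. All longer templates have the table that is identically $0$, and their total weight is $2^{-\ell}$. The resulting weights are rational numbers with $O(\ell)$ bits.

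Now group the voters by their scheme and by the tables in their holes. By Lemma 3, there are polynomially many groups. The weight of a group is the product of the weights of its tables. By Lemma 4, all voters in a group agree on $F$. So it suffices to evaluate one representative of each group on the words received, using Lemma 5. This computes the vote exactly in polynomial time and completes the proof of Theorem 4. □

For the classes of Theorem 3, the hypotheses can be kept within the original syntactic bounds.

**Corollary 1.** *All assertions of Theorem 4 also hold for $\mathcal M=h\text{-AEFS}(m,k,t,r)$.*

**Proof.** Mark positions in each head as in Lemma 2. Keep the marked symbols and all variable occurrences. Replace each remaining maximal run of letters by a hole, to be filled with a word from $\Sigma^+$. A head has at most $k+2tr+r$ holes, and each body argument becomes a subword of one of the resulting head arguments. So finitely many schemes arise, and all their fillings belong to $\mathcal M$.

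The table of a word $w\in\Sigma^+$ is the constant $\eta(w)$, so there are at most $|F|+1$ tables. The rest of the proof applies with $\Sigma$ as the only template alphabet. □

### 3.3. Lower bounds

For $e\ge0$, put $c_e=ab^{e+1}a$. In a product of such words, every occurrence of some $c_e$ is one of the factors, as one sees from the maximal runs of $b$. Let $\mathrm{bit}_l(e)$ be the $l$th least significant binary digit of $e$. Both constructions below concatenate those test strings whose index has a given digit equal to 1. This device is taken from Golovnev et al. [9].

**Theorem 5.** *Let $k\ge2$ and $m,t,r\ge1$. The class $\mathcal L(h_3\text{-AEFS}(m,k,t,r))$ satisfies $\mathrm{VC}_n=\Theta(\log n)$. For large $n$ and small $\varepsilon$ and $\delta$, the sample size in Theorem 4(2) is optimal up to a constant factor. The same holds for Theorem 4(1), apart from the additive term $\varepsilon^{-1}\log(1/\varepsilon)$.*

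**Proof.** The upper bound is (2). For the lower bound, let $D\ge1$ and consider the facts $p(xc_ex')$ with $0\le e<2^D$. Each head is computed by two instructions. For $1\le l\le D$, put
$$w_l=c_{2^D}\Big(\prod_{0\le e<2^D,\ \mathrm{bit}_l(e)=1}c_e\Big)c_{2^D}.$$
The word $w_l$ belongs to the language of the $e$th fact iff $\mathrm{bit}_l(e)=1$. So these $D$ words of length $O(4^D)$ are shattered. The assertions on sample size follow from (F3). □

Our last result explains the role of the number three in Theorem 4.

**Theorem 6.** *For each $q\ge3$, the following are equivalent.*

1. *$\mathrm{IS}(q)$ is finite.*
2. *The assertions of Theorem 4 hold for $h_q\text{-AEFS}(m,k,t,r)$, for all $m,k,t,r$.*
3. *The class $\mathcal L(h_q\text{-AEFS}(4,2q+5,q,1))$ satisfies $\mathrm{VC}_n=O(\log n)$.*

**Proof.** The proof of Theorem 4 shows that (1) implies (2). By (F3), (2) implies (3). Now suppose that $\mathrm{IS}(q)=\infty$, and fix $d\ge1$.

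Take an independent system of $2^qd$ equations. Some $d$ of its witnesses have the same set of empty components. Keep these witnesses and the equations they violate. Delete the corresponding unknowns from the equations, and then give those unknowns arbitrary non-empty values. Prefix both sides of every equation with $z_1$. Finally, encode the witnesses by an injective morphism into $\{c_0,c_1\}^*$.

We obtain an independent system $u_i=v_i$ $(1\le i\le d)$ with non-empty sides. Its witnesses $\bar s_j=(s_{j1},\dots,s_{jq})$ have all their components in $\{c_0,c_1\}^+$.

Let $D\ge1$ and $E=2^D$. For $\bar e=(e_1,\dots,e_d)\in\{0,\dots,E-1\}^d$, define the template
$$\rho_{\bar e}=\prod_{i=1}^d u_i^{e_i}v_i^{E-e_i}.$$
For $i\ne j$, the $i$th factor evaluates at $\bar s_j$ to $u_i(\bar s_j)^E$. So $\rho_{\bar e}(\bar s_j)$ depends only on $j$ and $e_j$, and we denote it by $\omega_{j,e_j}$.

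For fixed $j$, the words $\omega_{j,e}$ are pairwise distinct. Indeed, if $\omega_{j,e}=\omega_{j,e'}$ with $e<e'$, then cancellation gives $u_j(\bar s_j)^{e'-e}=v_j(\bar s_j)^{e'-e}$. This implies $u_j(\bar s_j)=v_j(\bar s_j)$, which is false.

Let $S_{\bar e}$ consist of the facts $f(c_0)$ and $f(c_1)$, the rule $f(xx')\leftarrow f(x),f(x')$, and the rule
$$p\big(x\,c_3\,x_1c_2\cdots x_qc_2\,\rho_{\bar e}(x_1,\dots,x_q)\,c_3\,x'\big)\leftarrow f(x_1),\dots,f(x_q).$$
The last head is a concatenation of $q+3$ patterns, each computed by one instruction. Hence $S_{\bar e}\in h_q\text{-AEFS}(4,2q+5,q,1)$. The predicate $f$ defines $\{c_0,c_1\}^+$.

For $1\le j\le d$ and $1\le l\le D$, put
$$R_{j,e}=s_{j1}c_2\cdots s_{jq}c_2\,\omega_{j,e},\qquad w_{j,l}=c_3c_3\Big(\prod_{0\le e<E,\ \mathrm{bit}_l(e)=1}R_{j,e}\,c_3\Big)c_3 .$$
We claim that $w_{j,l}\in L(S_{\bar e},p)$ iff $\mathrm{bit}_l(e_j)=1$.

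If the digit is 1, then $w_{j,l}$ contains $c_3R_{j,e_j}c_3$ with a non-empty word on either side, and the last rule applies. Conversely, suppose that the last rule derives $p(w_{j,l})$. The values of $x_1,\dots,x_q$ lie in $\{c_0,c_1\}^+$. So the part between the two displayed copies of $c_3$ is a non-empty product of the words $c_0,c_1,c_2$. It must equal some $R_{j,e}$ with $\mathrm{bit}_l(e)=1$. Comparing the factors $c_2$ shows that $(x_1,\dots,x_q)$ takes the value $\bar s_j$ and that $\omega_{j,e_j}=\omega_{j,e}$. Hence $e_j=e$, which proves the claim.

The $dD$ words $w_{j,l}$ are therefore shattered. Their lengths are at most $C\cdot4^D$, where $C$ depends on the chosen equations and witnesses but not on $D$. Letting $D$ grow gives
$$\limsup_{n\to\infty}\frac{\mathrm{VC}_n}{\log n}\ge\frac d2 .$$
The class in (3) does not depend on $d$, and $d$ was arbitrary. So (3) fails. □

## 4. Conclusions

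Efficient learning of hereditary AEFSs does not require a bound on the number of variable occurrences. It suffices that each head is computed by a bounded number of ternary instructions, however long these are. The resulting classes strictly extend those of [12,15]. They are learnable in polynomial time in the PAC model, in the agnostic model and on-line, and their VC dimension is logarithmic in the length of the examples.

We have not proved the theorem for all heads with a bounded number of distinct variables. A head with $v$ distinct variables is computed by $|\Sigma|+r$ instructions if $q=\max\{3,v+|\Sigma|\}$. Conversely, a head in $h_q\text{-AEFS}(m,k,t,r)$ has at most $qk+r$ distinct variables. By Theorem 6, logarithmically many examples suffice for all such classes exactly when $\mathrm{IS}(q)$ is finite for every $q$. In that case, the algorithms of Section 3.2 learn all of them in polynomial time.
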